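# A Short Correctness Proof for Facet-Based Exploration of Strictly Convex Parametric Quadratic Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Spjøtvold, Kerrigan, Jones, Tøndel and Johansen proposed an algorithm that solves a strictly convex parametric quadratic program by crossing the facets of critical regions. A short, self-contained proof is given that, in exact arithmetic, it covers any full-dimensional polyhedral set of feasible parameters. The proof examines one point of one line segment, and a half-ball at that point settles both branches of the algorithm. The branch that adds or drops a constraint must be used only where the constraints active on the facet have linearly independent gradients. The original paper omits this from its printed conditions, and an example with two variables and three constraints shows that the theorem is false without it.**

***Index Terms*— Parametric programming. Quadratic programming. Critical regions. Explicit model predictive control.**

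## I. Introduction

Explicit model predictive control requires the solution of a parametric quadratic program (pQP) on a whole set of parameters. The method in [2] finds the critical regions by recursive subdivision. The faster methods in [3], [4] and [5] move from each known region to one neighbour per facet. In [1] it is shown that a facet may have several neighbours, so that these methods may leave gaps. The remedy proposed there is to use the add-or-drop rule of [3] on nondegenerate facets, and to run the method of [2] in a thin slab beyond every other facet. The main theorem, [1, Theorem 2], states that the resulting regions cover the parameter set.

The proof in [1] has two stages. The first shows that every neighbour of a discovered region is discovered. It rests on the neighbour theorem of [3], the correctness of the method in [2], and the assertion that each neighbour meets the slab in full dimension. The second combines the partition theorem of [2] with a lemma from the report [6] on how a convex set can be split in two. Later work computes neighbours by pivoting [7], by graphical derivatives [8] or combinatorially [9], but still organizes the search around a connected graph of regions.

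The proof given here needs neither a complete list of neighbours nor a result on connectedness. We follow a segment to the last covered point and show that the algorithm returns the region just beyond it. For the slab branch this is one inclusion of sets. For the add-or-drop branch it holds because only two index sets lie between $\mathcal A\setminus\{i\}$ and $\mathcal A\cup\{i\}$. Only the KKT conditions and elementary facts about polyhedra are quoted.

The individual devices are not new. Lines in general position are a classical tool, used for instance in [10]. The lifted description of a region comes from [2], and comparing active sets through the KKT conditions at a common parameter is standard, see [3], [9]. The contribution is the short route through them.

The setting is that of [1]: a strictly convex pQP, feasible on a full-dimensional polyhedron, and exact arithmetic. One correction is needed. The add-or-drop rule requires linear independence *on the facet*, as in [3], whereas [1] lists it only for the current region. Read literally, [1, Theorem 2] is therefore false (Example 1). We prove it with the rule as in [3]. This includes every run of the printed algorithm in which the rule returns full-dimensional regions, as its specification demands.

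## II. Preliminaries

For a matrix or vector $A$, we write $A_k$ for row $k$ and $A_{\mathcal I}$ for the rows indexed by $\mathcal I$. The dimension of a set is that of its affine hull. We put $\operatorname{supp}\lambda:=\{k\mid\lambda_k\ne0\}$ and $[p,\theta):=\{(1-t)p+t\theta\mid 0\le t<1\}$.

The following textbook facts are used freely [11]. A projection of a polyhedron is a polyhedron. Any inequality description of a full-dimensional polyhedron contains an inequality for each facet, and an irredundant one consists of exactly one per facet. A non-empty convex set is not covered by finitely many sets of smaller dimension.

The problem under study is

$$\min_{x\in\mathbb R^n}\left\{\tfrac12x^THx\ \middle|\ Ax\le b+S\theta\right\},\qquad\theta\in\Theta\subseteq\mathbb R^s,\tag{1}$$

where $H=H^T>0$ and $A$ has $q$ rows.

*Assumption 1:* $\Theta$ is a full-dimensional polyhedron, and (1) is feasible for every $\theta\in\Theta$.

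Problem (1) then has a unique minimizer $x^*(\theta)$. Since the constraints are affine, $x=x^*(\theta)$ if and only if some $\lambda$, called a *multiplier at* $\theta$, satisfies the KKT conditions [12]

$$Hx+A^T\lambda=0,\qquad w:=b+S\theta-Ax\ge0,\qquad\lambda\ge0,\qquad\lambda^Tw=0.\tag{2}$$

*Definition 1 (Regions):* The optimal active set $\mathcal A^*(\theta)$ consists of the indices $k$ with $w_k=0$ at $x^*(\theta)$. The critical region of an index set $\mathcal A$ is $\Theta_{\mathcal A}:=\{\theta\in\Theta\mid\mathcal A^*(\theta)=\mathcal A\}$. If it is non-empty, its closure $R_{\mathcal A}$ is called a *region*. Two full-dimensional regions are *adjacent* if their intersection has dimension $s-1$.

*Definition 2 (LICQ):* LICQ holds for $\mathcal A$ if the rows of $A_{\mathcal A}$ are linearly independent.

*Lemma 1 (Description of a region):* Every region $R_{\mathcal A}$ is a polyhedron with $\operatorname{int}(R_{\mathcal A})\subseteq\Theta_{\mathcal A}$. It consists of those $\theta\in\Theta$ at which some multiplier $\lambda$ satisfies

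$$\operatorname{supp}\lambda\subseteq\mathcal A\subseteq\mathcal A^*(\theta).\tag{3}$$

*Proof:* Consider the triples $(\theta,x,\lambda)$ with $\theta\in\Theta$ that satisfy (2), $w_k=0$ for $k\in\mathcal A$, and $\lambda_k=0$ for $k\notin\mathcal A$. They form a polyhedron $P$, because $\lambda^Tw=0$ is automatic. Its projection $Q$ onto the parameter space is the set described by (3), and it contains $\Theta_{\mathcal A}$.

Take $\theta_0\in\Theta_{\mathcal A}$ and $\theta\in Q$. A convex combination of their triples, with positive weight on the first, lies in $P$ and has $w_k>0$ for all $k\notin\mathcal A$. Hence $[\theta_0,\theta)\subseteq\Theta_{\mathcal A}$, and so $Q=R_{\mathcal A}$. Every interior point of $Q$ lies on such a segment. ■

In particular, $\dim(R_{\mathcal A}\cap R_{\mathcal B})<s$ whenever $\mathcal A\ne\mathcal B$.

If LICQ holds for $\mathcal A$, the equations defining $P$ make $x$, $\lambda$ and $w$ affine functions of $\theta$:

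$$\lambda_{\mathcal A}=-(A_{\mathcal A}H^{-1}A_{\mathcal A}^T)^{-1}(b_{\mathcal A}+S_{\mathcal A}\theta),\qquad x=-H^{-1}A_{\mathcal A}^T\lambda_{\mathcal A}.$$

Put $g_k:=\lambda_k$ for $k\in\mathcal A$ and $g_k:=w_k$ for $k\notin\mathcal A$. Then

$$R_{\mathcal A}=\{\theta\in\Theta\mid g_k(\theta)\ge0,\ k=1,\dots,q\}.\tag{4}$$

## III. Algorithms for exploring the parameter space

The outer loop of [1] is as follows. A starting region exists because finitely many regions cover $\Theta$.

> **Algorithm 1** Exploration.
>
> 1. Choose a full-dimensional region $R_1$. Set $\mathcal R\leftarrow\{R_1\}$ and $\mathcal U\leftarrow\{R_1\}$.
> 2. While $\mathcal U\neq\emptyset$, remove a region $U$ from $\mathcal U$. For each facet $f$ of $U$ not contained in the boundary of $\Theta$, call Procedure 1 (Section IV). Add each returned region that is not yet in $\mathcal R$ to both $\mathcal R$ and $\mathcal U$.
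> 3. Output $\mathcal R$.

The procedure combines the two methods below.

### A. Identifying a region from inequalities

Let $f$ be a facet of $U=R_{\mathcal A}$ not contained in the boundary of $\Theta$. The relevant conditions are:

1) LICQ holds for $\mathcal A$.
2) Exactly one function $g_i$ in (4) has zero set $\operatorname{aff}(f)$.
3) No $g_k$ with $k\in\mathcal A$ vanishes identically on $U$.
4) LICQ holds for $\mathcal A\cup\{i\}$.

The *add-or-drop rule* of [3] proposes the active set $\mathcal A\triangle\{i\}$. That is, it drops $i$ if $i\in\mathcal A$ and adds $i$ otherwise.

Conditions 1–3 are those printed in [1]. Condition 4 is LICQ on the facet, and it is forced if the rule is to return a full-dimensional region. Indeed, suppose that 1–3 hold and 4 fails. Then $i\notin\mathcal A$ and $A_i=\mu^TA_{\mathcal A}$ for some $\mu$, so

$$g_i(\theta)=b_i+S_i\theta-\mu^T(b_{\mathcal A}+S_{\mathcal A}\theta).$$

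This vanishes wherever all constraints in $\mathcal A\cup\{i\}$ are active. Hence $\Theta_{\mathcal A\cup\{i\}}\subseteq\operatorname{aff}(f)$.

### B. Identifying regions by subdivision

For a polyhedron $M\subseteq\Theta$, define

$$\mathcal C(M):=\{\mathcal B\mid\dim(M\cap R_{\mathcal B})=s\}.$$

For full-dimensional $M$, the method of [2], as used in [1], picks a point of $\operatorname{int}(M)$ in a full-dimensional critical region and records its active set $\mathcal A$. It writes $R_{\mathcal A}=\{\theta\mid C\theta\le d\}$ irredundantly, and calls itself on each full-dimensional piece

$$M^{(k)}:=\{\theta\in M\mid C_k\theta\ge d_k,\ C_l\theta\le d_l\text{ for }l<k\}.$$

Only its output matters later. We verify that output so that nothing is left to a citation.

*Lemma 2 (Subdivision):* This recursion terminates and records exactly $\mathcal C(M)$.

*Proof:* A suitable point exists, since the lower-dimensional regions cannot cover $\operatorname{int}(M)$, and its active set $\mathcal A$ lies in $\mathcal C(M)$. Each piece meets $R_{\mathcal A}$ within a hyperplane, so $\mathcal C(M^{(k)})\subseteq\mathcal C(M)\setminus\{\mathcal A\}$. The pieces and $R_{\mathcal A}$ cover $M$, so by Lemma 1 every other member of $\mathcal C(M)$ lies in some $\mathcal C(M^{(k)})$. Induction on $|\mathcal C(M)|$ finishes the proof. ■

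### C. Why the fourth condition is required

*Example 1:* Minimize $\tfrac12(x_1^2+x_2^2)$ for $\theta\in\Theta=[-1,1]^2$, subject to the constraints, numbered from left to right,

$$x_1\ge1+\theta_1,\qquad x_2\ge1-\theta_1,\qquad x_1+x_2\ge2+2\theta_2.$$

Stationarity reads $x_1=\lambda_1+\lambda_3$ and $x_2=\lambda_2+\lambda_3$. Formula (4) gives four regions, which cover $\Theta$:

| $\mathcal A$ | $(g_1,g_2,g_3)$ | $R_{\mathcal A}$ within $\Theta$ |
|---|---|---|
| $\{1,2\}$ | $(1+\theta_1,\ 1-\theta_1,\ -2\theta_2)$ | $\theta_2\le0$ |
| $\{1,3\}$ | $(2\theta_1-2\theta_2,\ 2\theta_2,\ 1-\theta_1+2\theta_2)$ | $0\le\theta_2\le\theta_1$ |
| $\{2,3\}$ | $(2\theta_2,\ -2\theta_1-2\theta_2,\ 1+\theta_1+2\theta_2)$ | $0\le\theta_2\le-\theta_1$ |
| $\{3\}$ | $(\theta_2-\theta_1,\ \theta_2+\theta_1,\ 1+\theta_2)$ | $-\theta_2\le\theta_1\le\theta_2$ |

The only facet of $R_{\{1,2\}}$ not on the boundary of $\Theta$ is $f=[-1,1]\times\{0\}$. Conditions 1–3 hold there with $i=3$, but condition 4 does not. The rule proposes $\{1,2,3\}$, whose region is the segment $f$ itself, with both endpoints on the boundary of $\Theta$. An algorithm that starts at $R_{\{1,2\}}$ and applies the rule whenever 1–3 hold therefore misses every parameter with $\theta_2>0$.

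The facet $f$ also has two neighbours, $R_{\{1,3\}}$ and $R_{\{2,3\}}$, each meeting half of it. The example thus violates the facet-to-facet property, which asks that adjacent regions intersect in a facet of both. The example in [1] uses three variables and six constraints for this. The mechanism here is that of the exchange pivots in [7].

## IV. Correctness of the exploration strategy

The following is Procedure 2 of [1], with condition 4 made explicit.

> **Procedure 1** Crossing a facet.
>
> *Input:* A full-dimensional region $U=R_{\mathcal A}=\{\theta\mid C\theta\le d\}$ in irredundant form, and the facet $f$ defined by row $j$.
>
> 1. If conditions 1–4 hold, return $R_{\mathcal A\triangle\{i\}}$.
> 2. Otherwise choose any $\varepsilon>0$ and compute $\mathcal C(M_j)$, where
> $$M_j:=\{\theta\in\Theta\mid d_j\le C_j\theta\le d_j+\varepsilon,\ \ C_k\theta\le d_k\text{ for }k\ne j\}.$$
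> Return every $R_{\mathcal B}$ with $\mathcal B\in\mathcal C(M_j)$ that is adjacent to $U$. The others may be returned or discarded at will.

Fix a finite inequality description of $\Theta$ and of every region, using (4) where LICQ holds. The zero set of each non-constant affine function in these descriptions is called a *wall*. There are finitely many walls, and they serve only in the proof.

*Lemma 3 (One crossing):* Let $f$ be a facet of a full-dimensional region $U$, and let $z\in f\cap\operatorname{int}(\Theta)$ lie on only one wall. Then Procedure 1 returns a full-dimensional region $V$ such that $U\cup V$ is a neighbourhood of $z$.

*Proof:* The wall through $z$ is $L:=\operatorname{aff}(f)$. Take an open ball $B\subseteq\Theta$ about $z$ that meets no other wall. Then $C_k\theta<d_k$ on $B$ for $k\ne j$, so the half-ball $B^+:=\{\theta\in B\mid C_j\theta>d_j\}$ equals $B\setminus U$.

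Let $\mathcal B$ be the optimal active set at some point of $B^+$, and put $V:=R_{\mathcal B}$. Since $B^+$ is convex and meets no wall, all of it lies in $V$. Hence $V$ is full-dimensional, $\mathcal B\ne\mathcal A$, and $B\subseteq U\cup V$. As $V$ is closed, it contains $B\cap L$, so $z\in V$ and $V$ is adjacent to $U$. It remains to show that $V$ is returned.

*Step 2.* The points of $B^+$ near $z$ lie in $M_j\cap V$. Thus $M_j$ is full-dimensional and $\mathcal B\in\mathcal C(M_j)$, so $V$ is returned.

*Step 1.* No $g_k$ is identically zero: for $k\in\mathcal A$ this is condition 3, and for $k\notin\mathcal A$ we have $g_k>0$ on $\Theta_{\mathcal A}$. Since $L$ is the only wall through $z$, condition 2 shows that $g_i$ is the only $g_k$ vanishing at $z$. Therefore $\mathcal A^*(z)=\mathcal A\cup\{i\}$, and there is a multiplier at $z$ with support $\mathcal A\setminus\{i\}$. By condition 4 it is the only multiplier at $z$. Applying (3) to $z\in R_{\mathcal B}$ gives

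$$\mathcal A\setminus\{i\}\subseteq\mathcal B\subseteq\mathcal A\cup\{i\}.$$

Since $\mathcal B\ne\mathcal A$, we have $\mathcal B=\mathcal A\triangle\{i\}$, so $V$ is returned. ■

A facet $f$ not contained in the boundary of $\Theta$ always has such a point $z$, because the walls other than $\operatorname{aff}(f)$ cannot cover it. Every call of Procedure 1 is therefore well defined and returns only full-dimensional regions.

*Theorem 1 (Correctness):* Let $H>0$ and let Assumption 1 hold. Algorithm 1 with Procedure 1, which uses the add-or-drop rule only under conditions 1–4, terminates with

$$\bigcup_{R\in\mathcal R}R=\Theta.$$

This holds for every starting region, order of processing and choice of the values $\varepsilon>0$. Moreover, $\mathcal R$ is the set of all full-dimensional regions.

*Proof:* There are finitely many regions, and each member of $\mathcal R$ is processed exactly once, so the algorithm terminates. Let $W\subseteq\Theta$ be the union of its output, which is a closed set, and let $\theta\in\Theta$.

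For distinct walls $L$ and $L'$, the affine hull of $\{\theta\}\cup(L\cap L')$ has dimension at most $s-1$. Choose $p\in\operatorname{int}(R_1)$ outside these finitely many hulls. Then $[p,\theta)$ lies in $\operatorname{int}(\Theta)$. None of its points lies on two walls, since otherwise $p$ would belong to the corresponding hull.

Let $z$ be the last point of the segment from $p$ to $\theta$ that belongs to $W$, and suppose $z\neq\theta$. Then $z$ is a boundary point of some $U\in\mathcal R$, so it lies on a facet of $U$ and on exactly one wall. By Lemma 3, $W$ is a neighbourhood of $z$, which contradicts the choice of $z$. Hence $\theta=z\in W$.

Finally, a full-dimensional region outside $\mathcal R$ would be covered by its intersections with the members of $\mathcal R$. These have dimension below $s$ by Lemma 1, which is impossible. ■

## V. Conclusion

For a strictly convex pQP that is feasible on a full-dimensional polyhedron, the correctness of the strategy in [1] follows from one segment and one half-ball, provided the add-or-drop rule is used only where LICQ holds on the facet. Example 1 shows that this proviso cannot be removed. The proof does not use the continuity of the minimizer, the neighbour theorem of [3] or the lemma of [6]. That the full-dimensional regions cover $\Theta$ comes out as a consequence instead of being assumed.
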